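# Ridge structure and sharp eigenvalue decay for principal optimal transport directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal optimal transport directions (POTD) are the leading eigenvectors of the second-moment matrix $\Sigma$ of the displacement that carries one class onto the other. They were motivated by a resemblance between displacement vectors and the normal vectors of a support vector machine (SVM). We ask whether this resemblance has an exact form, and how many directions the transport uses when the label depends on only $r$. For Gaussian predictors and an arbitrary link, we prove that $\Sigma$ is a sum of outer products of vectors on the ridge path, which also contains the normal vector of every penalized linear SVM. Although $\Sigma$ can have full rank, its eigenvalues therefore satisfy $\lambda_{1+jr}\le16e^{-2\pi^2j/\log(16\kappa)}\lambda_1$, where $\kappa$ is the condition number of the covariance. Without any bound on $\kappa$, they decay at least like $e^{-2\pi\sqrt j}$. We determine the optimal rates of both kinds over conditionally Gaussian models. We also construct one subspace of dimension $O(r\log(2\kappa)\log(2\kappa/\varepsilon))$ that preserves the Wasserstein distance between the classes up to a factor $1+\varepsilon$, for all links at once.

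## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y\in\{0,1\}$ a label. In sufficient dimension reduction (SDR) one looks for $B\in\mathbb R^{p\times r}$, with $r$ small, such that
$$Y\perp\!\!\!\perp X\mid B^TX.\tag{1}$$
Meng, Yu, Zhang, Ma and Zhong [14] estimate the column space $\mathcal S$ of $B$ by transporting one class optimally onto the other. If $D$ is the displacement of a random point, their method returns the leading eigenvectors of $\Sigma=E[DD^T]$. Theorem 1 of [14] asserts that, for error-free labels and given an eigengap, these eigenvectors span the smallest $\mathcal S$ satisfying (1).

That assertion needs further hypotheses, as an example shows. Let $X_1$ be uniform on $[-2,2]$, and put
$$Y=1\{|X_1|>1\},\qquad X_2=\tfrac32(|X_1|-1)+Z.$$
Here $Z\sim N(0,7/12)$ and $X_3,\dots,X_p\sim N(0,4/3)$ are independent of each other and of $X_1$. Then $\operatorname{Cov}(X)=\frac43I$ and $\mathcal S=\mathbb Re_1$. The gradient of the convex function $\frac12|x|^2+|x_1|+\frac32x_2$ sends class 0 to class 1, so it is the optimal map. Hence $\Sigma=\operatorname{diag}(1,\frac94,0,\dots,0)$, and the first POTD direction is orthogonal to $\mathcal S$. The proof in [14] uses independence of the label and the component of $X$ in $\mathcal S^\perp$, which does not follow from (1).

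To move $B^TX$, the transport must also move the predictors that depend on $B^TX$. In a correlated design all $p$ of them may do so. We ask which directions are then used, and how many of them matter.

**Our contributions.** We answer both questions, at the population level, when $X$ is Gaussian given $B^TX$. The link is any measurable function, so the classes may be disconnected and the optimal map discontinuous.

- The matrix $\Sigma$ decomposes exactly into ridge directions (Theorem 1). This gives a precise form to the analogy with SVMs in [14].
- Its eigenvalues obey bounds that involve neither the dimension nor the shape of the link (Theorem 2), with optimal rates (Theorem 3).
- An explicit subspace of logarithmic dimension preserves the transport cost (Theorem 4).

To our knowledge, such eigenvalue decay was previously available only when both classes are normal, so that the optimal map is affine and explicit.

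## 2 Preliminaries

**Sufficient dimension reduction.** The smallest $\mathcal S$ satisfying (1), when it exists, is the central subspace. Principal SVMs [12] estimate it from normal vectors of separating hyperplanes. For a positive definite matrix $C$, the smallest $C$-invariant subspace $\mathcal E$ containing $\mathcal S$ is the *envelope* of $\mathcal S$, which underlies partial least squares [6]. Generically $\mathcal E=\mathbb R^p$, even for $r=1$.

**Optimal transport methods.** Let $\mu$ and $\nu$ be the laws of $X$ given $Y=1$ and $Y=0$. Suppose they have densities and finite second moments. By Brenier's theorem (see [2]), a unique coupling $(\xi,\eta)$ attains $W_2^2(\mu,\nu)=\min E|\xi-\eta|^2$. It satisfies $\eta=\nabla\varphi(\xi)$ and $\xi=\nabla\psi(\eta)$ for a pair of conjugate convex functions. We write
$$D=\xi-\eta,\qquad \Sigma=E[DD^T].$$
This displacement matrix also appears in [17]. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>p$.

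The spiked transport model [16] assumes that the components of $X$ in $\mathcal S$ and $\mathcal S^\perp$ are independent, in which case $D\in\mathcal S$. Without independence, the closest work is that of Baptista, Hosseini and Hsu [3]. They show that the optimal map from a Gaussian to a low-dimensional perturbation of it need not have low rank, and relate its rank to an invariant subspace. They note that the span of the displacement for general targets appears to be open. For two normal laws, spectral decay comes from bounds on low-rank updates of matrix square roots [18]. Khudiakova, Maas and Pedrotti [11] bound the distance $W_\infty$ for log-Lipschitz perturbations that depend on a subspace.

We borrow two tools. For smooth densities, the inequality in our Lemma 1 is a case of the five gradients inequality [7], and the idea of taking second variations of dual potentials appears in [5, 8]. We need the symmetry statement of that lemma as well. The passage from rational approximation to singular values follows Beckermann and Townsend [4].

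## 3 Motivation and Methodology

Define the *ridge path* of $\mathcal S$ by
$$\mathcal R_t=(C+tI)^{-1}C\mathcal S\quad(0\le t<\infty),\qquad \mathcal R_\infty=C\mathcal S.$$
It starts at $\mathcal R_0=\mathcal S$. Suppose for now that $X\sim N(0,C)$. Ridge regression of $Y$ on $X$, which is the least-squares SVM, has coefficient vector $(C+tI)^{-1}\operatorname{Cov}(X,Y)\in\mathcal R_t$. If $r=1$ and the class means differ, this vector spans $\mathcal R_t$.

The ordinary SVM lies on the same path, by an argument in the manner of Li and Duan [13]. Let $(w,c)$ minimize
$$\tau|w|^2+E\big(1-(2Y-1)(w^TX-c)\big)_+,\qquad\tau>0.$$
We can write
$$X=CB(B^TCB)^{-1}B^TX+Z,\tag{2}$$
with $Z$ centered, normal and independent of $(Y,B^TX)$. On the affine space where $B^TCw$ is fixed, the expected loss is a nondecreasing function of $w^TCw$, by Jensen's inequality. So no direction within that space decreases both $|w|^2$ and $w^TCw$. It follows that $(\alpha I+\beta C)w\in C\mathcal S$ for some $\alpha,\beta\ge0$, not both zero. That is, $w\in\mathcal R_{\alpha/\beta}$.

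We will show that optimal transport is assembled from the same directions. A few points of the path approximate all of it, which suggests the following reduction.

> **Algorithm 1.** Input: $B$, $C$ and an integer $j\ge1$.
>
> 1. Take the points $z_1,\dots,z_j$ of Lemma 2(a) for an interval $[a,a\sqrt\kappa]$ containing the spectrum of $C^{1/2}$.
> 2. For $k=1,\dots,j$, find $\tau_k>0$ with $\sum_l\arctan(\sqrt{\tau_k}/z_l)=(2k-1)\pi/4$.
> 3. Output $\mathcal F_j=\mathcal S+\mathcal R_{\tau_1}+\dots+\mathcal R_{\tau_j}$.

**Computational cost.** The algorithm solves $jr$ linear systems and does not use the link. Its output has dimension at most $(j+1)r$.

## 4 Theoretical results

We work under two conditions.

**(H.1)** Model (1) holds, $B^TB=I_r$, and both classes have positive probability.

**(H.2)** $X$ has finite second moments and a density $f(B^Tx)\gamma_C(x)$, where $f\ge0$ is measurable and $\gamma_C$ is the $N(0,C)$ density.

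Thus the classes have densities $f_1(B^Tx)\gamma_C(x)$ and $f_0(B^Tx)\gamma_C(x)$, and (2) still holds. Gaussian predictors correspond to $f=1$. Normal discriminant models are also included. The matrix $C$ in (H.2) is not unique, and any valid choice may be used.

**Theorem 1.** *Under (H.1)–(H.2), let $m$ be the rank of $\Sigma$. There are $t_1,\dots,t_m\in[0,\infty]$ and vectors $d_k\in\mathcal R_{t_k}$ such that*
$$\Sigma=\sum_{k=1}^m d_kd_k^T.$$

Equivalently, $D=\sum_k\zeta_kd_k$ for orthonormal random variables $\zeta_k$. So POTD is a principal component analysis of vectors on the ridge path.

If $C$ is a multiple of $I$, the path is constant and $D\in\mathcal S$. Whitening, which the algorithm of [14] treats as a harmless normalization, is therefore essential. It is not available exactly when the covariance is estimated, and not at all when the Euclidean cost is prescribed. The next result describes what happens without it.

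**Proposition 1.** *Under (H.1)–(H.2), the column space of $\Sigma$ lies in $\mathcal E$. Moreover:*

*(a) If $r=1$ and $\mu\ne\nu$, then $B$ is an eigenvector of $\Sigma$ if and only if it is an eigenvector of $C$.*

*(b) If $\mu=N(0,C)$, $f_0$ is bounded and $\mathcal S$ is the central subspace, then the column space of $\Sigma$ equals $\mathcal E$.*

Part (b) answers the span question of [3] for bounded likelihoods in finite dimension. In that setting the rank of $\Sigma$ is generically $p$. Its numerical rank is nevertheless always small. For $\kappa>1$ put
$$\varrho(\kappa)=\exp\left\{-2\pi\frac{\mathsf K(\kappa^{-1/2})}{\mathsf K(\sqrt{1-\kappa^{-1}})}\right\}\le\exp\left\{-\frac{2\pi^2}{\log(16\kappa)}\right\},$$
where $\mathsf K$ is the complete elliptic integral of the first kind, as a function of the modulus. The inequality is in [4, Section 3].

**Theorem 2.** *Assume (H.1)–(H.2), and let $i,j\ge1$.*

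*(a) If $C$ has condition number at most $\kappa$, then*
$$\lambda_{i+jr}\le16\,\varrho(\kappa)^j\,\lambda_i.$$

*(b) If $\operatorname{Cov}(X)\preceq C$, then, with an absolute constant $c_0$,*
$$\lambda_{1+jr}\le c_0\frac{\|C\|}{\operatorname{Var}(Y)}\,e^{-2\pi\sqrt j}.$$

Summing (a) over $i$ shows that the first $jr$ directions carry a fraction at least $1-16\varrho(\kappa)^j$ of the transport cost. For $\kappa=10$, $100$ and $10^6$, respectively, $2r$, $3r$ and $7r$ directions carry 99% of it, in every dimension and for every link. Neither rate can be improved.

**Theorem 3.** *Let $r=1$.*

*(a) Let $\Lambda_j(\kappa)$ be the supremum of $\lambda_{j+1}/\lambda_1$ over all $p$ and all models with $\mu\ne\nu$ that satisfy the hypotheses of Theorem 2(a). Then $\Lambda_j(\kappa)^{1/j}\to\varrho(\kappa)$ for every $\kappa>1$.*

*(b) For every $j$ there is a model satisfying (H.1)–(H.2), with balanced classes and $\operatorname{Cov}(X)\preceq C\preceq I$, in which $\lambda_j\ge e^{-2\pi\sqrt j}/(9j^4)$.*

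Small eigenvalues alone do not show that projecting the data preserves the transport cost, because the projected classes might admit a cheaper coupling. The subspace of Algorithm 1 does preserve it.

**Theorem 4.** *Under the hypotheses of Theorem 2(a), let $\Pi$ be the orthogonal projection onto $\mathcal F_j$. Then*
$$W_2^2(\Pi_\#\mu,\Pi_\#\nu)\le W_2^2(\mu,\nu)\le\big(1+64\kappa^2\varrho(\kappa)^j\big)\,W_2^2(\Pi_\#\mu,\Pi_\#\nu).$$

A relative error $\varepsilon$ is reached once $j\ge\log(16\kappa)\log(64\kappa^2/\varepsilon)/(2\pi^2)$.

Finally, [14] asks about other costs and about multimarginal transport. The ridge structure survives both changes.

**Proposition 2.** *Assume (H.1)–(H.2), now with finitely many classes of probabilities $\pi_y$. Theorems 1 and 2(a) hold with $\Sigma$ replaced by any of the following:*

*(a) a nonnegative combination of one-vs-one and one-vs-rest displacement matrices;*

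*(b) $\sum_y\pi_yE[(\xi_y-\bar\xi)(\xi_y-\bar\xi)^T]$, where $\bar\xi=\sum_y\pi_y\xi_y$ and the coupling $(\xi_y)$ of all classes minimizes the trace of this matrix;*

*(c) $E[|D|^{q-2}DD^T]$, where $D$ is the optimal displacement between two classes for the cost $|x-y|^q$, with $q>1$ and $E|X|^q<\infty$.*

The proofs are in the Supplementary Material.

## Broader Impact

For correlated Gaussian predictors, a steep POTD scree plot is guaranteed whenever $r$ is small. It does not show that the leading directions span the central subspace, since they carry the bias of ridge regression. On the other hand, Theorem 4 reduces a nonlinear transport problem in $\mathbb R^p$ to a dimension that does not depend on $p$. It applies equally to two posteriors that share a Gaussian prior and depend on $r$ linear measurements.

We leave three questions open: (1) which sums of ridge outer products actually occur as displacement matrices; (2) whether $\varrho(\kappa)$ remains optimal when $X$ is exactly $N(0,C)$, since our examples use $f\ne1$; and (3) what replaces Theorem 1 for entropically regularized couplings.

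# Supplementary Material

Throughout, $A=C^{-1}$ and $P=I-BB^T$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

## A Proof of Theorem 1

**Lemma 1.** *The matrix $P\Sigma AP$ is symmetric and negative semidefinite.*

*Proof.* Put $u=\frac12|\cdot|^2-\varphi$ and $v=\frac12|\cdot|^2-\psi$. Then $u(x)+v(y)\le\frac12|x-y|^2$ for all $x,y$. Almost surely, equality holds at $(\xi,\eta)$, with $\nabla u(\xi)=D$ and $\nabla v(\eta)=-D$. Each potential is locally Lipschitz on an open convex set of full measure for its class.

For $h\in\mathcal S^\perp$, set
$$L_h(x)=\exp\big(h^TAx-\tfrac12h^TAh\big).$$
Since $B^Th=0$, the laws of $\xi+h$ and $\eta+h$ are $L_h\mu$ and $L_h\nu$. These have mass one for all such $h$, so $PA\xi$ and $PA\eta$ are normal. Hence $h\mapsto L_h(\xi)$ and $h\mapsto L_h(\eta)$ are smooth maps from $\mathcal S^\perp$ into $L^q$, for every finite $q\ge1$.

Define, on $\mathcal S^\perp$,
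$$J(h)=E[u(\xi+h)-u(\xi)]+E[v(\eta+h)-v(\eta)].$$
For fixed $h,h'\in\mathcal S^\perp$, the segment from $\xi+h$ to $\xi+h'$ lies almost surely in the convex set on which $u$ is locally Lipschitz. Moreover $E|\nabla u(\xi+h)|=E[|D|L_h(\xi)]$ is locally bounded in $h$. The same holds for $v$. Integrating along segments and using Fubini's theorem, we find that $J$ is finite and smooth, with
$$\nabla J(h)=P\,E\big[D\,(L_h(\xi)-L_h(\eta))\big].$$
Its Hessian at $0$ is $PE[D(\xi-\eta)^T]AP=P\Sigma AP$, which is therefore symmetric.

A common translation leaves the cost unchanged, so
$$u(\xi+h)+v(\eta+h)\le\tfrac12|D|^2=u(\xi)+v(\eta).$$
Thus $J$ has a maximum at $0$, and its Hessian there is negative semidefinite. ∎

*Proof of Theorem 1.* Write $\Sigma=GG^T$ with $G\in\mathbb R^{p\times m}$, and put $G_1=PG$ and $G_2=-PAG$. By Lemma 1,
$$N:=G_1G_2^T=G_2G_1^T\succeq0.$$
The column space of $N$ lies in that of $G_1$. Hence $N=G_1QG_1^T$, where $Q=G_1^+N(G_1^+)^T\succeq0$ and $G_1^+$ is the pseudoinverse. Let $W$ be the column space of $G_1^T$. Then $Q$ maps $W$ into itself, and $G_2=G_1Q$ on $W$.

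Choose an orthonormal basis $o_1,\dots,o_m$ of $\mathbb R^m$ made of eigenvectors of $Q$ in $W$ and vectors in $W^\perp=\ker G_1$. Put $d_k=Go_k$, so that $\Sigma=\sum_kd_kd_k^T$. If $o_k\in\ker G_1$, then $d_k\in\mathcal S=\mathcal R_0$. Otherwise $Qo_k=so_k$ for some $s\ge0$, and $G_2o_k=sG_1o_k$ says that $P(A+sI)d_k=0$. Thus $d_k\in(A+sI)^{-1}\mathcal S=\mathcal R_{1/s}$. ∎

## B Technical Lemmas

For positive $z_1,\dots,z_j$, let $R(z)=\prod_l(z-z_l)/(z+z_l)$. The next lemma collects known results. Parts (a) and (b) concern Zolotarev's problem; see [1, §§50–51] and [4, (3.1), Corollary 3.2, Theorem 3.3, proof of Corollary 4.2]. Part (c) is Ganelius's inequality, in the form of [19, Theorem 4.2].

**Lemma 2.** *(a) For $a>0$ and $\kappa>1$, the $z_l$ can be chosen so that $R^2\le4\varrho(\kappa)^j$ on $[a,a\sqrt\kappa]$.*

*(b) Let $x_1<x_2<x_3<x_4$ and $\kappa'=\frac{(x_3-x_1)(x_4-x_2)}{(x_3-x_2)(x_4-x_1)}$. Every rational function $g$ of degree at most $j$ satisfies*
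$$\sup_{[x_3,x_4]}|g|\ge\varrho(\kappa')^{j/2}\inf_{[x_1,x_2]}|g|.$$

*(c) The $z_l$ can be chosen so that $z|R(z)|\le c_1e^{-\pi\sqrt j}$ on $[0,1]$, with an absolute constant $c_1$.*

Given the $z_l$, define $\theta$ by $\theta(z^2)=2/(R(z)+1/R(z))$, and define $\tau_1,\dots,\tau_j$ as in step 2 of Algorithm 1.

**Lemma 3.** *We have $|\theta(x)|\le2|R(\sqrt x)|$ for $x\ge0$. There is a function $\omega:[0,\infty]\to[-1,1]$ such that, for finite $t$,*
$$\frac{1-\omega(t)\theta(x)}{x+t}\in\operatorname{span}\Big\{\frac1{x+\tau_k}:k\le j\Big\},\tag{3}$$
*and, for all $t\in[0,\infty]$ and $d\in\mathcal R_t$,*
$$d-\omega(t)\theta(C)d\in\mathcal R_{\tau_1}+\dots+\mathcal R_{\tau_j}.\tag{4}$$

*Proof.* The first claim is immediate. We have $\theta=\mathsf p/\mathsf q$, where
$$\mathsf p(z^2)=2\prod_l(z^2-z_l^2),\qquad \mathsf q(z^2)=\prod_l(z+z_l)^2+\prod_l(z-z_l)^2.$$
Both are polynomials of degree $j$ with leading coefficient 2. Put $\omega(\infty)=1$ and
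$$\omega(t)=\frac{\mathsf q(-t)}{\mathsf p(-t)}=\operatorname{Re}R(\mathrm i\sqrt t)=(-1)^j\cos\Big(2\sum_l\arctan\frac{\sqrt t}{z_l}\Big).$$
This formula shows that the roots of $\mathsf q$ are the $j$ distinct numbers $-\tau_k$. The polynomial $\mathsf q-\omega(t)\mathsf p$ is divisible by $x+t$, so partial fractions give (3). Similarly $1-\theta$ lies in the span in (3), because $\mathsf q-\mathsf p$ has degree less than $j$. Substitute $C$ for $x$ and apply the resulting matrices to $C\mathcal S$ to obtain (4). ∎

## C Proof of Theorem 2

Let $G=(d_1,\dots,d_m)$ be given by Theorem 1, and put $\Omega=\operatorname{diag}(\omega(t_k))$. By (4), the matrix $G-\theta(C)G\Omega$ has rank at most $jr$. Since $\|\Omega\|\le1$, Weyl's inequality gives
$$\lambda_{i+jr}=\sigma_{i+jr}(G)^2\le\sigma_i(\theta(C)G)^2.\tag{5}$$
The points of Lemma 2(a) give $\|\theta(C)\|^2\le16\varrho(\kappa)^j$, which proves (a).

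For (b), let $\pi_0,\pi_1$ be the class probabilities. Apply the scalar inequality $(x-y)^2\le(\pi_1x^2+\pi_0y^2)/(\pi_0\pi_1)$ to projections of $\xi-EX$ and $\eta-EX$. This gives
$$\Sigma\preceq\operatorname{Cov}(X)/\operatorname{Var}(Y)\preceq C/\operatorname{Var}(Y).$$
Take the points of Lemma 2(c), multiplied by $\|C\|^{1/2}$. By (5),
$$\operatorname{Var}(Y)\,\lambda_{1+jr}\le\max_{0\le x\le\|C\|}x\,\theta(x)^2\le4c_1^2\|C\|e^{-2\pi\sqrt j}.\qquad∎$$

## D Proof of Theorem 3

**Part (a).** Theorem 2 gives the upper bound. For the lower bound, fix $M>1$ and work in dimension $p=j\ge2$.

*Step 1: a Cauchy matrix.* Let $\Delta_j$ be the maximum of $|\det K|$ over $j\times j$ matrices $K_{ik}=1/(a_i+s_k)$ with $a_i\in[1,\kappa]$ and $s_k\in[1/M,M]$. Take a maximizer of size $j-1$, with nodes $a_i',s_i'$, and put $g(x)=\prod_i(x-a_i')/(x+s_i')$. By Cauchy's determinant formula, adding nodes $a,s$ multiplies its determinant by $g(a)/\{(a+s)g(-s)\}$. Lemma 2(b) therefore gives
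$$\frac{\Delta_j}{\Delta_{j-1}}\ge\frac{\varrho(\kappa')^{(j-1)/2}}{\kappa+M},\qquad\kappa'=\frac{\kappa M+1}{\kappa+M}.$$
From now on let $K$ be a maximizer of size $j$. Its nodes $s_k$ are distinct. By Cramer's rule the entries of $K^{-1}$ are at most $\Delta_{j-1}/\Delta_j$ in absolute value, so
$$\sigma_j(K)\ge\frac{\varrho(\kappa')^{(j-1)/2}}{j(\kappa+M)}.\tag{6}$$

*Step 2: a linearized problem.* Let $A=\operatorname{diag}(a_i)$ and $B=b=j^{-1/2}(1,\dots,1)^T$. For $0<\delta\le1/2$ put
$$A_\delta=A-\frac{bb^T}{b^T(A-\delta I)^{-1}b}.$$
The unit vector $e$ in the direction of $(A-\delta I)^{-1}b$ satisfies $A_\delta e=\delta e$ and $b^Te\ge1/(2\kappa)$. By interlacing, all other eigenvalues of $A_\delta$ are at least 1. The law $\gamma=N(0,A_\delta^{-1})$ satisfies (H.2) with $C=A^{-1}$.

Under $\gamma$, the variance $\sigma^2$ of $b^Tx$ is at most $(b^Te)^2/\delta+1$. So the correlation $c>0$ between $b^Tx$ and $e^Tx$ satisfies
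$$c^2=\frac{(b^Te)^2}{\delta\sigma^2}\ge e^{-4\kappa^2\delta}.$$
Let $n_k=\lceil s_k/\delta\rceil$. These integers are distinct for small $\delta$, and $1/M\le n_k\delta\le2M$. With $H_n$ the orthonormal Hermite polynomials, define $\ell$ by
$$\ell'(y)=\sum_{k=1}^jH_{n_k}(y/\sigma),\qquad\int\ell(b^Tx)\,d\gamma=0.$$
Let $\mathcal L=-\Delta+x^TA_\delta\nabla$, which is self-adjoint in $L^2(\gamma)$. Let the polynomial $V$ solve $\mathcal LV=\ell(b^Tx)$, and put $\Gamma=\int\nabla V\nabla V^Td\gamma$. Differentiating the equation gives
$$(\mathcal L+A_\delta)\nabla V=\ell'(b^Tx)\,b.\tag{7}$$
The operator $\mathcal L$ preserves the $n$th Hermite chaos and is at least $n\delta$ there. Hence $\operatorname{tr}\Gamma\le jM^2$.

The functions $\chi_k=H_{n_k}(\sqrt\delta\,e^Tx)$ are orthonormal and satisfy $\mathcal L\chi_k=n_k\delta\chi_k$. Integrating (7) against them gives
$$\int\chi_k\nabla V\,d\gamma=c^{n_k}(A_\delta+n_k\delta I)^{-1}b.$$
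By the Sherman–Morrison formula, $(A_\delta+sI)^{-1}b$ is $(A+sI)^{-1}b$ times a scalar that is at least 1, for every $s>0$. Bessel's inequality now yields
$$\Gamma\succeq e^{-8\kappa^2M}j^{-1}K_\delta K_\delta^T,\qquad(K_\delta)_{ik}=\frac1{a_i+n_k\delta}.$$
Since $K_\delta\to K$ as $\delta\to0$, by (6) we can fix $\delta$ so that
$$\lambda_j(\Gamma)/\lambda_1(\Gamma)\ge c_2\,j^{-4}\varrho(\kappa')^{j-1},\tag{8}$$
where $c_2>0$ depends only on $\kappa$ and $M$.

*Step 3: $\Gamma$ is a limit of rescaled displacement matrices.* By the Poincaré inequality, $\Gamma$ depends continuously on the centered function $\ell(b^Tx)\in L^2(\gamma)$. It therefore suffices to prove the claim for bounded $\ell$. Take $X\sim\gamma$ and $\Pr(Y=1\mid X)=\{1+\epsilon\ell(b^TX)\}/2$, so that the classes are $(1\pm\epsilon\ell)\gamma$.

Their linear interpolation solves the continuity equation with flux $2\epsilon\gamma\nabla V$. The Benamou–Brenier inequality [2, Theorem 8.3.1] bounds $W_2^2$ by the kinetic energy of this path:
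$$E|D|^2\le\frac{4\epsilon^2\|\nabla V\|_{L^2(\gamma)}^2}{1-\epsilon\|\ell\|_\infty}.$$
For $\zeta\in C_c^\infty$, Taylor's formula then gives
$$E[D^T\nabla\zeta(\xi)]=E[\zeta(\xi)-\zeta(\eta)]+O(\epsilon^2)=2\epsilon\int\nabla\zeta^T\nabla V\,d\gamma+O(\epsilon^2).$$
Expanding the square, we obtain
$$\limsup_{\epsilon\to0}E\Big|\frac D{2\epsilon}-\nabla\zeta(\xi)\Big|^2\le\|\nabla V-\nabla\zeta\|_{L^2(\gamma)}^2.$$
The right side can be made arbitrarily small, so $\Sigma/(4\epsilon^2)\to\Gamma$.

Thus $\Lambda_{j-1}(\kappa)$ is at least the right side of (8). Let $j\to\infty$ and then $M\to\infty$, so that $\kappa'\to\kappa$.

**Part (b).** Choose $x_1,\dots,x_j\in(0,1]$ to maximize
$$\prod_ix_i^{1/4}\prod_{i<l}\frac{|x_i-x_l|}{x_i+x_l},$$
and put $p_i=\prod_{l\ne i}|x_i-x_l|/(x_i+x_l)$. By maximality,
$$x_i^{1/4}p_i\ge x^{1/4}\prod_{l\ne i}\frac{|x-x_l|}{x+x_l}\qquad(0<x\le1).$$
As in [15], average the logarithm of this inequality against $dx/x$ on $[e^{-L},1]$, using $\int_0^\infty\log\frac{x+y}{|x-y|}\frac{dx}x=\frac{\pi^2}2$. With $L=2\pi\sqrt j$ we get
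$$\log(x_i^{1/4}p_i)\ge-\frac L8-\frac{\pi^2j}{2L}=-\frac{\pi\sqrt j}2.$$

Let $C=\operatorname{diag}(x_i)$, and consider the positive definite matrix $K_{il}=2\sqrt{x_ix_l}/(x_i+x_l)$. The formula for the inverse of a Cauchy matrix gives $|(K^{-1})_{il}|=K_{il}/(p_ip_l)$. Also $x_i^{-1/2}K_{il}\le2(x_ix_l)^{-1/4}$. So the entries of $C^{-1/2}K^{-1}$ are at most $2e^{\pi\sqrt j}$ in absolute value, and
$$\sigma_j(KC^{1/2})\ge e^{-\pi\sqrt j}/(2j).$$

Put $H=K/(2j)$, so that $0\prec H\preceq I/2$, and let $T=(I-H)(I+H)^{-1}$. Being positive definite, $T$ is the optimal map from $\mu=N(0,C)$ to $\nu=N(0,TCT)$. The two precision matrices differ by
$$T^{-1}AT^{-1}-A=2(I-H)^{-1}(AH+HA)(I-H)^{-1}.$$
This is positive semidefinite of rank one, since $(AH+HA)_{il}=1/(j\sqrt{x_ix_l})$. So (H.1)–(H.2) hold with $r=1$ and balanced classes, and $\operatorname{Cov}(X)\preceq C\preceq I$. Finally $I-T=j^{-1}(I+H)^{-1}K$, whence
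$$\lambda_j^{1/2}=\sigma_j\big((I-T)C^{1/2}\big)\ge\frac{e^{-\pi\sqrt j}}{3j^2}.\qquad∎$$

## E Proof of Theorem 4

The first inequality holds because $\Pi$ is a contraction. For the second, rescale so that $\kappa^{-1}I\preceq C\preceq I$. Write $\mathcal F=\mathcal F_j$, let $\tilde C$ be the restriction of $\Pi C$ to $\mathcal F$, and put $\vartheta=\|\theta(C)\|\le4\varrho(\kappa)^{j/2}$.

Since $\mathcal S\subseteq\mathcal F$, the pair $(\Pi X,Y)$ satisfies (H.1)–(H.2) in $\mathcal F$ with the matrix $\tilde C$. Also $X=C\tilde C^{-1}\Pi X+Z$, with $Z$ independent of $(\Pi X,Y)$. Lift the optimal coupling of the projected classes by this formula, using the same $Z$ on both sides. If $\sum_kd_kd_k^T$ is the decomposition of Theorem 1 for the projected classes, then
$$W_2^2(\Pi_\#\mu,\Pi_\#\nu)=\sum_k|d_k|^2,\qquad W_2^2(\mu,\nu)\le\sum_k\big(|d_k|^2+|(I-\Pi)C\tilde C^{-1}d_k|^2\big).$$
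It therefore suffices to show that
$$|(I-\Pi)Cw|\le2\kappa\vartheta\,|\tilde Cw|\qquad\text{for }w=(\tilde C+tI)^{-1}\beta,\quad\beta\in\mathcal S,\quad0<t<\infty.\tag{9}$$
The cases $t=0$ and $t=\infty$ follow by continuity and homogeneity.

Let $w^*=(C+tI)^{-1}\beta$. The vector $(C+tI)(w-w^*)=(I-\Pi)Cw$ is orthogonal to $\mathcal F$. So $w$ is the point of $\mathcal F$ closest to $w^*$ in the norm induced by $C+tI$, and
$$|(I-\Pi)Cw|\le(1+t)\operatorname{dist}(w^*,\mathcal F).$$
We bound this distance in two ways.

- The space $\mathcal F$ contains $(C+\tau_kI)^{-1}\beta=\tau_k^{-1}\{\beta-(C+\tau_kI)^{-1}C\beta\}$. So (3) gives the bound $\vartheta|w^*|$.
- We have $tw^*=\beta-Cw^*$ with $Cw^*\in\mathcal R_t$. So (4) gives the bound $\vartheta|w^*|/t$.

Together these give $|(I-\Pi)Cw|\le2\vartheta|\beta|/(\kappa^{-1}+t)$. Since $|\tilde Cw|\ge\kappa^{-1}|\beta|/(\kappa^{-1}+t)$, inequality (9) follows. ∎

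## F Proofs of the Propositions

*Proof of Proposition 1.* Every $\mathcal R_t$ lies in $\mathcal E$. This gives the first claim and the "if" part of (a).

Suppose that $b=B$ is an eigenvector of $\Sigma$ but not of $C$. Changing signs if necessary, write $d_k=g_k(C)b$, where $g_k(x)$ is a positive multiple of $x/(x+t_k)$, or of $x$ if $t_k=\infty$. Then $\Sigma b=g(C)b$ with $g=\sum_k(d_k^Tb)g_k$, and all these coefficients are positive.

If some $t_k>0$, then $g$ is strictly increasing, so $g(C)b$ is not parallel to $b$. Hence all $t_k=0$, and $P\xi=P\eta$. Now use (2), where $PCb\ne0$ and the characteristic function of $Z$ never vanishes. It shows that $b^TX$ has the same law in both classes. Then $\mu=\nu$, a contradiction.

For (b), let $\mathcal D$ be the column space of $\Sigma$, and take $h\in\mathcal D^\perp$. The potential $u$ is locally Lipschitz on all of $\mathbb R^p$, with gradient in $\mathcal D$ almost everywhere. So $u(x+h)=u(x)$, and $T=\nabla\varphi$ satisfies $T(x+h)=T(x)+h$. Since $\xi+h$ has law $L_h\mu$, the vector $\eta+h$ has law $(L_h\circ T^{-1})\nu$. Comparing densities,
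$$f_0(B^T(y-h))=f_0(B^Ty)\exp\{h^TA(T^{-1}y-y)\}$$
for almost every $y$, where the right side is zero when $f_0(B^Ty)=0$.

Apply this to all integer multiples of $h$. Boundedness of $f_0$ forces $h^TAD=0$ almost surely. Thus $\mathcal D$ is $C$-invariant, and $d\nu/d\mu$ is invariant under translations in $\mathcal D^\perp$. The latter makes $\mathcal D$ an SDR subspace, so it contains $\mathcal S$, and hence $\mathcal E$. ∎

*Proof of Proposition 2.* The proofs of Theorems 1 and 2(a) use only that $\Sigma\succeq0$ and the conclusion of Lemma 1. Both properties are preserved by nonnegative combinations. A union of classes again has a density of the form in (H.2). This proves (a).

For (b), the cost $\frac12\sum_y\pi_y|x_y-\bar x|^2$ has dual potentials $u_y$, each a quadratic minus a convex function [10]. Their sum is at most the cost everywhere, with equality almost surely at $(\xi_y)$. Hence $\nabla u_y(\xi_y)=\pi_y(\xi_y-\bar\xi)$. The cost is invariant under common translations, so the proof of Lemma 1 applies to $J(h)=\sum_yE[u_y(\xi_y+h)-u_y(\xi_y)]$. Its Hessian at $0$ is
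$$\sum_y\pi_yPE[(\xi_y-\bar\xi)\xi_y^T]AP.$$
We may replace $\xi_y^T$ by $(\xi_y-\bar\xi)^T$, because $\sum_y\pi_y(\xi_y-\bar\xi)=0$.

For (c), use the cost $|x-y|^q/q$. Its dual potentials are again locally Lipschitz on open convex sets of full measure [9, Theorem 3.3], and $\nabla u(\xi)=-\nabla v(\eta)=|D|^{q-2}D\in L^{q/(q-1)}$. The proof of Lemma 1 applies, by Hölder's inequality, and gives the Hessian $PE[|D|^{q-2}DD^T]AP$. ∎
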